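# Two Thirds Is the Optimal Regret Exponent versus Unknown Rational Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a repeated Stackelberg game in which a leader commits to mixed strategies over $n$ actions. Followers with unknown utilities and adversarially chosen types reply with a scalar action, which is observed with noise. Sessa, Bogunovic, Kamgarpour and Krause (2020) bound the regret when the best response is Lipschitz and has bounded kernel norm. For Matérn kernels their bound is not sublinear once $n$ is large, and every guarantee based on smoothness alone has an exponent tending to one. We determine how far the bound can be improved. With $K$ types, the minimax regret is $K^{1/3}T^{2/3}$ up to logarithms and a polynomial in $n$, and no kernel assumption is needed. Adding that assumption helps little: for Matérn-$\nu$ responses we prove a lower bound of $T^{2/3-O(\nu/n)}$. Hence $2/3$ is the best exponent valid for all $n$, for every $\nu$.

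## 1 Introduction

A defender who announces a randomized patrol rarely knows the utility of those who react to it. The reaction is often a single number, such as an effort level, even when the defender has many actions. It must be learned from noisy observations while the opponents change from round to round.

Sessa et al. [1] approach this problem by kernel regression. Their Corollary 3 gives regret $\tilde O(\sqrt{nT}+\gamma_T\sqrt T)$ in Stackelberg games, where $\gamma_T$ is the maximum information gain. For the Matérn-$\nu$ kernel on the simplex of dimension $d=n-1$, the rate $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ [9] makes this bound vacuous when $d\ge2\nu$. Better kernel methods cannot remove the dependence on dimension, since arbitrary responses of bounded norm force regret $\Omega(T^{(\nu+d)/(2\nu+d)})$ [6].

A best response to a mixed strategy, however, is not an arbitrary function: its level sets are convex. We ask what regret is achievable once this is taken into account.

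**Related work.** Balcan et al. [2] obtain $\sqrt T$ regret against adversarial types with known utilities. Bollini et al. [3] allow unknown utilities, with finitely many follower actions, exact observations and i.i.d. types. Their $\tilde O(\sqrt T)$ bound is exponential in $n$, which is unavoidable for discontinuous responses [4]. Zhao et al. [5] prove lower bounds with exponent tending to one when the leader's reward is also unknown. Recent results for kernel bandits, including general lower bounds [7] and near-optimal adversarial rates [8], concern the whole kernel ball and retain the curse of dimensionality.

Single-index bandits [10, 11] avoid this curse, but their level sets are parallel and the index is estimated from random covariates. Here the level sets may rotate, and the leader pays for every informative observation.

Several of our tools are known. The geometry in Lemma 1 is classical in property elicitation [12, 13]. The bucketing and determinant steps in Lemma 8 follow Russo and Van Roy [14]. Hiding a reward in a spherical cap is familiar from ReLU bandits [5, 15], and moment matching from functional estimation [16, 17].

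**Contributions.**

- We construct games with Matérn-$\nu$ responses in which every leader has regret $\Omega(T^{(2\nu+2n-4)/(4\nu+3n-6)})$. With $s$ bounded derivatives and $n\ge\max\{6,2s+2\}$, the lower bound is $\Omega(T^{2/3})$.
- We give an algorithm with regret $\tilde O(n^3K^{1/3}T^{2/3})$ for all Lipschitz best responses, and a lower bound that matches it in both $K$ and $T$. For types in $[0,1]^p$, the optimal exponent is $(p+2)/(p+3)$.
- We show that, for the squared exponential kernel and $n\geq 3$, the only scalar response satisfying the hypotheses of [1, Corollary 3] is zero.
- For responses of any fixed dimension, we obtain an exponent below one that does not depend on $n$.

## 2 Problem Setup

Let $\Delta\subset\mathbb R^n$, $n\ge2$, be the probability simplex, with vertices $e_1,\dots,e_n$. A follower of type $\theta\in\Theta$ has an unknown expected utility $U_\theta(x,y)=\sum_i x_iU_\theta(e_i,y)$ and plays
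$$b(x,\theta)\in\arg\max_{y\in[0,1]}U_\theta(x,y).$$
Ties are broken consistently, meaning that each type's choice depends only on the set of maximizers. In every round $t$:

1. The leader chooses a distribution over $\Delta$. An adversary who sees this distribution and the entire past chooses $\theta_t$.
2. The leader draws $x_t$ and earns $r(x_t,b(x_t,\theta_t))$, where $r:\Delta\times[0,1]\to[0,1]$ is known.
3. The leader observes $\theta_t$ and $y_t=b(x_t,\theta_t)+\xi_t$, where $\xi_t$ is conditionally centered and $1$-sub-Gaussian.

The regret is
$$R(T)=\max_{x\in\Delta}\sum_{t=1}^T r(x,b(x,\theta_t))-\sum_{t=1}^T r(x_t,b(x_t,\theta_t)).$$

**Regularity assumptions.** As in [1, Corollary 3], $r$ and each $b(\cdot,\theta)$ are Lipschitz for $\|\cdot\|_1$. We take both constants to be one. Other constants, ranges and noise levels follow by rescaling. Either $|\Theta|=K$, or $\Theta=[0,1]^p$ and $b$ is also $1$-Lipschitz in $\theta$. The notation $\tilde O$ hides powers of $\log(nKT)$. The type and response dimensions are treated as constants.

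## 3 Proposed Approach

Let $\mathcal Q$ be the class of $1$-Lipschitz functions $f:\Delta\to[0,1]$ whose level sets $f^{-1}(y)$ are all convex. For $z\in\Delta$ and $w\ge0$, define the *probes*
$$z^{i,w}=\frac{z+we_i}{1+w},\qquad z^{i,\infty}=e_i .$$

**Lemma 1.** *Every response $b(\cdot,\theta)$ belongs to $\mathcal Q$. Every $f\in\mathcal Q$ has the following properties.*

*(a) On each segment, $f$ lies between its values at the endpoints. In particular, $f$ attains its extrema at vertices, and the sets $\{f\le y\}$, $\{f\ge y\}$ and their complements are convex.*

*(b) For $y<\max f$ there is a linear function $w_{f,y}$ with $\min_i w_{f,y}(e_i)=-1$ and $\{f\ge y\}=\{x\in\Delta:w_{f,y}(x)\le0\}$. For all $z\in\Delta$ and $w\in[0,\infty)$,*
$$\max_i f(z^{i,w})\ge y\iff w\ge w_{f,y}(z).\tag{1}$$

Thus, although the response is nonlinear, the step needed to reach a given level is linear in the starting point. This structure is restrictive enough to exclude a standard kernel.

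**Proposition 2.** *Let $n\ge3$. If $b(\cdot,\theta)$ lies in the reproducing kernel Hilbert space (RKHS) of a squared exponential kernel, then $b(\cdot,\theta)\equiv0$.*

### 3.1 The ProbeUCB Algorithm

We keep the optimistic multiplicative weights update of [1]. We change the confidence sets, and we occasionally replace the sampled strategy by a probe.

Fix $\varepsilon\in[1/T,1/8]$. Partition $\Theta$ into $K$ classes so that, within each class $c$, all responses are uniformly within $\varepsilon$ of one of them, denoted $f_c$. For finite $\Theta$ the classes are singletons. For $\Theta=[0,1]^p$ they are $K=\lceil p/\varepsilon\rceil^p$ cubes.

Let $D$ be the least positive integer with $(3/2)^D>(1+D\varepsilon^{-4})^n$, and put
$$\alpha=\frac1{6\sqrt D},\qquad G=\big(\{\varepsilon(1+\alpha)^j:j\ge0\}\cap[\varepsilon,1/\varepsilon]\big)\cup\{\infty\}.$$
Then $D=\tilde O(n)$ and $|G|=\tilde O(\sqrt n)$.

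The probing distribution $\mu(\cdot\mid z)$ selects each pair $(i,w)\in[n]\times G$ with probability
$$\frac{\varepsilon}{n|G|\min\{w,1\}}\tag{2}$$
and returns $z^{i,w}$. With the remaining probability it returns $z$. Since $\|z^{i,w}-z\|_1\le2\min\{w,1\}$, the expected displacement is at most $2\varepsilon$.

Let $\mathcal D$ be a $1/T$-net of $\Delta$ with $\log|\mathcal D|=\tilde O(n)$, and let $\mathcal Z$ consist of its points and their probes. Let $\mathcal W$ be the family of subsets of $\mathcal Z$ cut out by an intersection of two half-spaces. By Sauer's lemma, $\log|\mathcal W|\le2n\log(|\mathcal Z|+1)$, so
$$\beta:=2\log(2KT^2|\mathcal W|)=\tilde O(n^2).$$
Write $S_t(c,A)=\{s<t:\theta_s\in c,\ x_s\in A\}$ and $N_t(c,A)=|S_t(c,A)|$. The confidence set $\mathcal C_t(c)$ consists of all $g\in\mathcal Q$ such that
$$\Big|\sum_{s\in S_t(c,A)}(y_s-g(x_s))\Big|\le\sqrt{\beta N_t(c,A)}+\varepsilon N_t(c,A)\quad\text{for all }A\in\mathcal W.\tag{3}$$

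> **Algorithm 1 (ProbeUCB).** Let $\mathbf p_1$ be uniform on $\mathcal D$ and $\eta=\sqrt{8\log|\mathcal D|/T}$. For $t=1,\dots,T$:
>
> 1. Draw $z_t\sim\mathbf p_t$ and play $x_t\sim\mu(\cdot\mid z_t)$.
> 2. Observe $y_t$ and the class $c_t$ of $\theta_t$.
> 3. For $z\in\mathcal D$, set $\tilde r_t(z)=\sup_{g\in\mathcal C_t(c_t)}r(z,g(z))$, with $\sup\emptyset=0$.
> 4. Update $\mathbf p_{t+1}[z]\propto\mathbf p_t[z]\exp(\eta\tilde r_t(z))$.

**Theorem 3.** *With a suitable $\varepsilon$, ProbeUCB satisfies, against every adaptive adversary,*
$$\mathbb E R(T)=\begin{cases}\tilde O(n^3K^{1/3}T^{2/3})&\text{if }|\Theta|=K,\\ \tilde O(n^3T^{(p+2)/(p+3)})&\text{if }\Theta=[0,1]^p.\end{cases}$$

For finitely many types and $d>\nu$, this rate is polynomially below the lower bound for unrestricted Matérn responses.

The intuition is as follows. Locating a level set at distance $w$ takes about $\varepsilon^{-2}$ probes, each costing about $w$. Level sets cannot cross, so the relevant distances sum to $\tilde O(\mathrm{poly}(n))$ over all levels. The total cost is therefore about $\varepsilon T+K\varepsilon^{-2}$.

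### 3.2 Multiple Outputs

Suppose now that responses lie in $[0,1]^m$, with the same Lipschitz assumptions and with $1$-sub-Gaussian noise in each coordinate.

**Theorem 4.** *For $|\Theta|=K$, the leader can achieve $\mathbb ER(T)=\tilde O\big(nK^{1/(2m+2)}T^{(2m+1)/(2m+2)}\big)$.*

The exponent is again independent of $n$. We do not claim that it is optimal.

## 4 Lower Bounds

We return to scalar responses. In both constructions, the noise is standard Gaussian and the types are i.i.d. from a known distribution. Every follower has a concave utility with a unique maximizer. The leader's reward is affine in $x$, so it too is an expected utility.

### 4.1 Smooth Responses

**Theorem 5.** *Let $n\ge6$ and $B>0$, and let $\Theta\subset\mathbb R^p$ be any set of $(n-1)^2+1$ types. In each case below there are a smooth reward $r(x,y)=r(y)$ and a constant $c>0$ such that, for all large $T$, every algorithm incurs the stated regret on some instance.*

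*(a) If $b$ is required to have norm at most $B$ for the Matérn-$\nu$ kernel on $\Delta\times\Theta$, then*
$$\mathbb ER(T)\ge c\,T^{\frac{2\nu+2n-4}{4\nu+3n-6}}=c\,T^{\frac23-\frac{2\nu}{3(4\nu+3n-6)}}.$$

*(b) If the derivatives of each $b(\cdot,\theta)$ up to order $s\ge1$ are required to be bounded by $B$, and $n\ge2s+2$, then $\mathbb ER(T)\ge cT^{2/3}$.*

*This holds even if the responses of all types but one are disclosed in advance.*

The instances in (a) satisfy every hypothesis of [1, Corollary 3]. Together with Theorem 3, they show that for every Matérn kernel the best exponent valid for all $n$ is exactly $2/3$. In case (b), the minimax exponent is exactly $2/3$ for each admissible $n$.

The disclosed types make it costly to leave a sphere, and the unknown type reacts only in a small cap of that sphere. The leader must either search many caps cheaply or pay to search from farther away.

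Several types are necessary for this effect. With one type and a reward affine in $x$, some optimal commitment lies on an edge of $\Delta$ (Appendix A; compare the two-point posteriors of [21]). The information gain on the edges is $\tilde O(n^2T^{1/(2\nu+1)})$, by [9] and subadditivity. Applying [1, Corollary 2] to a fine net of the edges therefore gives exponent $\frac12+\frac1{2\nu+1}$. This is below the exponent in (a) when $\nu>5/2$ and $n$ is large.

### 4.2 Many Types

**Theorem 6.** *Let $n\ge2$ and let $T$ be large. For every $K\le T$, there is a reward function for which every algorithm has*
$$\mathbb ER(T)=\Omega\big(K^{1/3}T^{2/3}/\log^2T\big)$$
*on some instance with $K$ types. For $\Theta=[0,1]^p$, the corresponding bound is $\Omega(T^{(p+2)/(p+3)}/\log T)$.*

Both rates in Theorem 3 are thus optimal up to logarithms and the polynomial in $n$. Every dimension of the type space enters the exponent, while the leader's whole simplex counts as one dimension.

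## 5 Conclusions

Against rational followers with scalar Lipschitz responses, the minimax regret is $K^{1/3}T^{2/3}$ up to logarithms and a polynomial in $n$. No fixed amount of smoothness lowers the exponent uniformly in $n$. We leave open the exact Matérn exponent at fixed $n$, the optimal power of $n$, and the optimal exponent for vector responses. Like the algorithm of [1], ours is not computationally efficient.

# Supplementary Material

## A Geometry of Responses and Confidence Lemma

**Proof of Lemma 1.** Suppose $b(x,\theta)=b(x',\theta)=y$. At every point strictly between $x$ and $x'$, the maximizers of $U_\theta$ are exactly the common maximizers at $x$ and $x'$. The response is therefore constant on the open segment, and equals $y$ by continuity. This argument also applies to vector responses.

If (a) failed, the intermediate value theorem would produce a nonconvex level set.

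For (b), if $\{f<y\}$ is empty, take $w_{f,y}(x)=-\sum_ix_i$. Otherwise, separate the two convex sets by a linear function $v$, nonconstant on $\Delta$, with $v\ge0$ on $\{f<y\}$ and $v\le0$ on $\{f\ge y\}$. The latter set has nonempty interior relative to $\Delta$, so $v$ is negative at some vertex.

If $f(x)<y$ and $v(x)=0$, a short step toward that vertex contradicts the separation. Hence $\{f\ge y\}=\{v\le0\}$, and we obtain $w_{f,y}$ by rescaling $v$. Finally,
$$\min_i w_{f,y}(z^{i,w})=\frac{w_{f,y}(z)-w}{1+w},$$
which gives (1). ∎

We record three consequences of (1). For $0<\tau\le1$ and $y\le\max f-\tau$,
$$-1\le w_{f,y}\le2/\tau\ \text{ on }\Delta,\qquad w_{f,y}(z)\ge\tau/2\ \text{ if }f(z)\le y-\tau.\tag{4}$$
The upper bound holds because $z^{j,2/\tau}$ is within distance $\tau$ of $e_j$, which we take to be a maximizing vertex. The bound $\tau/2$ holds because $\|z^{i,w}-z\|_1\le2w$. Also, $w_{f,y}(z)$ is nondecreasing in $y$ for $f(z)<y<\max f$.

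**Proof of Proposition 2.** Let $f=b(\cdot,\theta)$, and let $x$ be in the relative interior of a face of dimension at least two. The odd function $u\mapsto f(x+u)-f(x-u)$ vanishes somewhere on a small circle of directions in that face. So $x$ is the midpoint of a segment on which $f$ is constant.

A function in the squared exponential RKHS extends to a real-analytic function on the affine hull of $\Delta$ that vanishes at infinity. This extension is constant on the whole line through the segment, so $f(x)=0$. Such points $x$ are dense in $\Delta$. ∎

The first paragraph of this proof also shows that, for any $f\in\mathcal Q$, the extreme points of each level set lie on edges. This justifies the single-type remark in Section 4.1.

**Realizing responses.** Every response of the form $\psi(\ell(x))\in[0,1]$, with $\ell$ affine and $\psi$ continuous and nondecreasing, is a unique best response. To see this, extend $\psi$ from $\ell(\Delta)$ to a continuous nondecreasing surjection of $\mathbb R$. Let $\Psi$ be an antiderivative and $\Psi^*$ its convex conjugate, which is finite. By Fenchel's inequality, the concave utility $U(x,y)=\ell(x)y-\Psi^*(y)$ is maximized exactly at $y=\psi(\ell(x))$. All responses in our lower bounds have this form.

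For $f,g\in\mathcal Q$, call a set a *$\tau$-wedge of $(f,g)$* if it has the form
$$\{f\le y,\ g\ge y+\tau\}\quad\text{or}\quad\{g\le y,\ f\ge y+\tau\},\qquad y\in\mathbb R.$$

**Lemma 7.** *With probability at least $1-2/T$, the following holds for all $t$ and $c$. We have $f_c\in\mathcal C_t(c)$. For every $g\in\mathcal C_t(c)$, every $\tau\in[4\varepsilon,1]$ and every $\tau$-wedge $A$ of $(f_c,g)$,*
$$\sum_{s<t:\,\theta_s\in c}\mu(A\mid z_s)\le33\beta/\tau^2.$$

*Proof.* Fix $c$, $A\in\mathcal W$ and $N\le T$. The sum of the first $N$ noise terms with $\theta_s\in c$ and $x_s\in A$ exceeds $\sqrt{\beta N}$ in absolute value with probability at most $2e^{-\beta/2}$. A union bound shows that $f_c$ always satisfies (3), except with probability $1/T$.

Given the past, $\theta_s$ and $z_s$, the point $x_s$ has law $\mu(\cdot\mid z_s)$. An indicator $I$ satisfies $\mathbb Ee^{-I}\le e^{-\mathbb EI/2}$. Hence
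$$\exp\Big(\tfrac12\sum_{s<t:\,\theta_s\in c}\mu(A\mid z_s)-N_t(c,A)\Big)$$
is a supermartingale. By Markov's inequality and a union bound, except with probability $1/T$,
$$\sum_{s<t:\,\theta_s\in c}\mu(A\mid z_s)\le2N_t(c,A)+\beta\qquad\text{for all }t,\ c,\ A\in\mathcal W.\tag{5}$$

Now let $A$ be a wedge. Each of its two defining sets is convex with convex complement, so its trace on the finite set $\mathcal Z$ is cut out by a half-space. Thus $A\cap\mathcal Z\in\mathcal W$. Applying (3) to $f_c$ and $g$, with $N=N_t(c,A)$, gives $\tau N\le2\sqrt{\beta N}+2\varepsilon N$. Therefore $N\le16\beta/\tau^2$, and (5) completes the proof. ∎

## B Proof of Theorem 3

Let $J_0$ be the least integer with $(1+\alpha)^{J_0}>\varepsilon^{-2}$, and let $J=2J_0+4=\tilde O(\sqrt n)$. The main step is a deterministic bound on the number of large errors.

**Lemma 8.** *Let $\tau\in[4\varepsilon,1]$, $M\ge1$, $f,g_1,\dots,g_N\in\mathcal Q$ and $z_1,\dots,z_N\in\Delta$. Suppose that, for every $t$,*
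$$|g_t(z_t)-f(z_t)|\ge J\tau\quad\text{and}\quad\sum_{s<t}\mu(A\mid z_s)\le M\ \text{ for every $\tau$-wedge $A$ of }(f,g_t).$$
*Then $N=\tilde O(n^5M/\varepsilon)$.*

*Proof.* The hypotheses are preserved by passing to a subsequence and by replacing every function $h$ with $1-h$. At the cost of a factor two, assume $g_t(z_t)\ge f(z_t)+J\tau$ for all $t$.

*Step 1: Points near the maximum.* Suppose $f(z_t)+(J-1)\tau\ge\max f$. Then $g_t\ge\max f+\tau$ at some vertex, and this vertex lies in a wedge. Every $\mu(\cdot\mid z_s)$ gives it mass at least $\varepsilon/(n|G|)$. So $t\le1+Mn|G|/\varepsilon$, and we discard all such indices.

*Step 2: Labels.* For each remaining $t$, the interval $[f(z_t)+\tau,\ f(z_t)+(J-2)\tau]$ lies below $\max f-\tau$ and contains $2J_0+1$ consecutive multiples of $\tau$. Along these levels, $w_{f,y}(z_t)$ is nondecreasing and lies in $[\tau/2,2/\tau]$ by (4). By the choice of $J_0$, three consecutive levels $y-\tau,y,y+\tau$ among them satisfy
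$$w_{f,y+\tau}(z_t)\le(1+\alpha)\,w_{f,y-\tau}(z_t).\tag{6}$$
Give $t$ the label $(y,W)$, where $W$ is the integer power of two with $W\le w_{f,y}(z_t)<2W$. Note that $\varepsilon\le W\le1/\varepsilon$.

*Step 3: Witnesses.* Fix a label $(y,W)$. For each $t$ with this label, define the linear function
$$\ell_t=w_{g_t,y}-w_{f,y}.$$
Since $g_t(z_t)\ge y+\tau$, this is well defined and $w_{g_t,y}(z_t)\le0$. Thus $|\ell_t(z_t)|\ge W$. By (4), the coefficients of $\ell_t$ are at most $3/\tau$ in absolute value.

Call an earlier index $s$ with the same label a *witness* for $t$ if $|\ell_t(z_s)|>6\alpha W$. For a witness $s$, write $u=w_{f,y}(z_s)$ and $u'=w_{g_t,y}(z_s)$. By (6) and monotonicity,
$$\frac u{1+\alpha}\le w_{f,y-\tau}(z_s)\le w_{f,y+\tau}(z_s)\le(1+\alpha)u.$$
Since $6\alpha W>3\alpha u$, one of two cases holds.

- If $u'>(1+\alpha)^2u$, take $w\in G\cap[(1+\alpha)u,(1+\alpha)^2u)$. By (1), some probe $z_s^{i,w}$ has $f\ge y+\tau$ and $g_t<y$.
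- If $u'<(1+\alpha)^{-2}u$, take $w\in G\cap[(1+\alpha)^{-2}u,(1+\alpha)^{-1}u)$. By (1), some probe $z_s^{i,w}$ has $g_t\ge y$ and $f<y-\tau$.

These grid points exist because both intervals lie in $[u/2,2u]\subset[\varepsilon,1/\varepsilon]$. In both cases $w\le4W$.

By (2), every witness gives mass at least $\varepsilon/(4n|G|\min\{W,1\})$ to one of two fixed wedges of $(f,g_t)$. The number of witnesses for $t$ is therefore at most
$$P=8Mn|G|\min\{W,1\}/\varepsilon,$$
and $P\ge1$.

*Step 4: Counting one label.* Process the indices with this label in order. Place each in one of $\lfloor P\rfloor+1\le2P$ buckets, choosing a bucket that contains none of its witnesses. We claim that every bucket has fewer than $D$ members.

Otherwise, renumber the first $D$ members of a bucket as $1,\dots,D$, and let $a_j$ be the coefficient vector of $\ell_j/W$. Then
$$\|a_j\|_2^2\le n\varepsilon^{-4},\qquad|a_j^\top z_j|\ge1,\qquad|a_j^\top z_i|\le6\alpha\quad(i<j).$$
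Put $V_j=(\varepsilon^4/n)I+\sum_{i<j}z_iz_i^\top$. We have $a_j^\top V_ja_j\le1+36\alpha^2D=2$, so Cauchy–Schwarz gives $z_j^\top V_j^{-1}z_j\ge1/2$. The determinant update formula and the trace bound now yield
$$(3/2)^D\le\frac{\det V_{D+1}}{\det V_1}\le(1+D\varepsilon^{-4})^n,$$
contradicting the definition of $D$. Hence the label is used at most $2PD$ times.

*Step 5: Summing over levels.* For each level $y$ occurring in a label, let
$$\omega_y=\max\{w_{f,y}(z):f(z)\ge y-J\tau\}.$$
Every label $(y,W)$ has $W\le\omega_y$. We claim that
$$\sum_y\min\{\omega_y,1\}\le n(J+2)+2n^2J\log(2/\tau).\tag{7}$$

At most $n(J+2)$ levels have some $f(e_i)$ in $[y-J\tau,y+\tau]$. For any other level, each vertex is either *low*, with $f<y-J\tau$, or *high*, with $f>y+\tau$.

By Lemma 1(b), the set $\{f\ge y-J\tau\}$ is the intersection of $\Delta$ with a half-space. The positive maximum $\omega_y$ is attained at one of its extreme points. This point is not a high vertex, because $w_{f,y}\le0$ there. So it is the point where the half-space cuts an edge from a low vertex $e_i$ to a high vertex $e_j$.

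For $y'\le f(e_j)-\tau$, define
$$\rho_{ij}(y')=\max\{\rho\in[0,1]:f(\rho e_i+(1-\rho)e_j)\ge y'\}.$$
This function is nonincreasing, with values in $[\tau/2,1]$. The extreme point has $i$th coordinate $\rho_{ij}(y-J\tau)$, and a probe toward $e_j$ divides this coordinate by $1+w$. Therefore (1) gives
$$\min\{\omega_y,1\}\le2\log(1+\omega_y)\le2\log\frac{\rho_{ij}(y-J\tau)}{\rho_{ij}(y)}.$$
Fix $(i,j)$ and a residue of $y/\tau$ modulo $J$. Summed over all such $y\le f(e_j)-\tau$, these nonnegative logarithms telescope to at most $\log(2/\tau)$. This proves (7).

Finally, $W$ takes $O(\log(1/\varepsilon))$ values. Steps 1 and 4 together with (7) give
$$N=\tilde O(MDn|G|\cdot n^2J/\varepsilon)=\tilde O(n^5M/\varepsilon).\qquad∎$$

**Bounding the regret.** Work on the event of Lemma 7, and let
$$\mathrm{err}_t=\sup_{g\in\mathcal C_t(c_t)}|g(z_t)-f_{c_t}(z_t)|.$$
For each $\tau=4\varepsilon2^j\le1$, apply Lemma 8 with $M=33\beta/\tau^2$. Each class has $\tilde O(n^7/(\tau^2\varepsilon))$ rounds with $\mathrm{err}_t>J\tau$. Hence
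$$\sum_t\mathrm{err}_t\le4J\varepsilon T+\sum_\tau2J\tau\,\big|\{t:\mathrm{err}_t>J\tau\}\big|=\tilde O\big(\sqrt n\,\varepsilon T+Kn^{15/2}\varepsilon^{-2}\big).$$

Let $x^\star$ be optimal in hindsight and $z^\star$ its nearest point in $\mathcal D$. Optimism and the Lipschitz assumptions give
$$r(x^\star,b(x^\star,\theta_t))\le\tilde r_t(z^\star)+2/T+\varepsilon,$$
$$\tilde r_t(z_t)\le r(x_t,b(x_t,\theta_t))+\mathrm{err}_t+\varepsilon+2\|x_t-z_t\|_1.$$
For every sequence of rewards in $[0,1]$, multiplicative weights satisfies [19, Theorem 2.2]
$$\max_{z\in\mathcal D}\sum_t\tilde r_t(z)-\sum_t\langle\mathbf p_t,\tilde r_t\rangle\le\sqrt{\tfrac12T\log|\mathcal D|}.$$
The function $\tilde r_t$ is determined by the past and $\theta_t$, so $\mathbb E\tilde r_t(z_t)=\mathbb E\langle\mathbf p_t,\tilde r_t\rangle$. Also $\mathbb E\|x_t-z_t\|_1\le2\varepsilon$, and the failure event contributes $O(1)$. Altogether,
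$$\mathbb ER(T)=\tilde O\big(\sqrt{nT}+\sqrt n\,\varepsilon T+Kn^{15/2}\varepsilon^{-2}\big).$$
Take $\varepsilon=(Kn^7/T)^{1/3}$ for finite $\Theta$, and $\varepsilon=(n^7/T)^{1/(p+3)}$ for $\Theta=[0,1]^p$. If this value exceeds $1/8$, the theorem follows from $R(T)\le T$. ∎

## C Proof of Theorem 4

We use Borsuk's theorem: an odd continuous map $S^{q-1}\to\mathbb R^q\setminus\{0\}$ is not null-homotopic. The homotopy below is adapted from the standard proof of invariance of domain.

**Lemma 9.** *Let $F:\Delta\to\mathbb R^q$ be continuous with convex level sets, and let $\ell$ be linear. Then $\ell\circ F$ attains its maximum at a point with at most $q$ nonzero coordinates.*

*Proof.* Take a maximizer $x$ of smallest support, and suppose its face has dimension at least $q$. For unit vectors $u$ in a $q$-dimensional space of directions in that face, let $P(u)$ be the point where the ray from $x$ in direction $u$ leaves the face. By minimality, $\ell(F(P(u)))<\ell(F(x))$.

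Consider
$$H_\lambda(u)=F(P(u))-F\big((1-\lambda)x+\lambda P(-u)\big),\qquad\lambda\in[0,1].$$
This never vanishes, since otherwise convexity of a level set would give $F(x)=F(P(u))$. But $H_1$ is odd, while $H_0$ takes values in an open half-space. This contradicts Borsuk's theorem. ∎

Let $\mathcal S$ be an $\varepsilon$-net of the points with at most $2m$ nonzero coordinates, with $|\mathcal S|=O(n^{2m}\varepsilon^{1-2m})$. If $f$ and $g$ are $1$-Lipschitz with convex level sets, then the pair $F=(f,g)$ also has convex level sets. Applying Lemma 9 to each $\pm(f_i-g_i)$ gives
$$\max_\Delta\|f-g\|_\infty\le\max_{\mathcal S}\|f-g\|_\infty+2\varepsilon.\tag{8}$$

Run Algorithm 1 with the vector-valued version of $\mathcal Q$ and two changes. First, $\mu(\cdot\mid z)$ returns a uniform point of $\mathcal S$ with probability $\varepsilon$, and $z$ otherwise. Second, (3) is imposed coordinatewise on the singletons of $\mathcal S$, with $\beta=2\log(2mKT^2|\mathcal S|)$.

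As in Lemma 7, with probability at least $1-2/T$ the true responses remain in the confidence sets and (5) holds. At the $j$th appearance of a type, each point of $\mathcal S$ has then been played against it at least $(\varepsilon(j-1)/|\mathcal S|-\beta)/2$ times. By (3) and (8),
$$\mathrm{err}_t=O\big(\varepsilon+\sqrt{\beta|\mathcal S|/(\varepsilon j)}\big),$$
where the bound is trivial if $\varepsilon j\le4\beta|\mathcal S|$.

Summing over rounds, the regret decomposition of Appendix B gives
$$\mathbb ER(T)=\tilde O\big(\sqrt{nT}+\varepsilon T+\sqrt{|\mathcal S|KT/\varepsilon}\big).$$
Take $\varepsilon=(Kn^{2m}/T)^{1/(2m+2)}$. The claim is trivial if this exceeds $1/8$. ∎

## D Proof of Theorem 5

Constants in this section may depend on $n$, $B$, $\Theta$ and the smoothness class, but not on $T$. Identify the affine hull of $\Delta$ isometrically with $\mathbb R^d$, $d=n-1$, with the barycenter at the origin. Coordinates and the norm $|\cdot|$ now refer to this Euclidean space. The simplex lies in the unit ball and contains a ball of some radius $\varrho>0$ about the origin. Number the types $0,\dots,d^2$ and draw them uniformly, so that $K=d^2+1$.

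**Disclosed types.** Let $\Phi(x)=(|x|^2-\varrho^2)^2$. The identity
$$12x_i^2x_j^2=(x_i+x_j)^4+(x_i-x_j)^4-2x_i^4-2x_j^4$$
shows that $\Phi(x)=\sum_{j=1}^{d^2}\phi_j(\langle a_j,x\rangle)$ for some unit vectors $a_j$ and univariate polynomials $\phi_j$. For $j\ge1$, set
$$b(x,j)=c_1(3j+\langle a_j,x\rangle).$$
Type $0$ will respond in $[0,c_1]$, so the ranges of all types lie in disjoint closed intervals. We can therefore choose a smooth reward with
$$r(y)=\tfrac12+c_2y\quad(0\le y\le c_1),\qquad r(c_1(3j+u))=\tfrac12-c_2\phi_j(u)\quad(|u|\le1).$$
Taking first $c_1$ and then $c_2$ small ensures the range and Lipschitz conditions. The mean reward of $x$ is
$$\frac12+\frac{c_2}{K}\big(b(x,0)-\Phi(x)\big).\tag{9}$$

**The unknown type.** Put $\zeta=(d-1)/2\ge2$. Let $\kappa=\nu+\zeta$ in case (a) and $\kappa=s$ in case (b). Define
$$a=\min\{1,\zeta/\kappa\},\qquad h=T^{-1/(\kappa(2+a))},\qquad\varepsilon=c_0h^\kappa,\qquad L=T^{(1+a)/(2+a)}.$$
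In both cases, $L$ is the rate claimed in the theorem.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. The null instance, with law $\mathbb P_0$, has $b(\cdot,0)=0$. For each unit vector $v$, the alternative $\mathbb P_v$ has
$$b(x,0)=\varepsilon\,\chi\big((\langle v,x\rangle-\varrho)/h\big).$$

**Smoothness.** Derivatives of order $j$ of this response are $O(\varepsilon h^{-j})$. For small $c_0$ and $c_1$, this gives the Lipschitz condition and the requirement in (b).

For (a), recall that the Matérn-$\nu$ RKHS on $\mathbb R^q$ is $H^{\nu+q/2}(\mathbb R^q)$, with an equivalent norm [20, Chapter 10]. It follows that the norm of $b$ is at most a constant times
$$\sum_\theta\|\tilde b_\theta\|_{H^{\nu+d/2}(\mathbb R^d)},$$
for any extensions $\tilde b_\theta$ of its slices. Indeed, extend each $\tilde b_\theta$ to $\mathbb R^{d+p}$ with the same RKHS norm, multiply by a fixed smooth cutoff in the type variable, and add.

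We extend each response by multiplying its formula by a smooth radial cutoff equal to one on the unit ball. The disclosed types contribute $O(c_1)$. For type $0$, the derivatives of the step are supported, within the cutoff, on a slab of volume $O(h)$. Its $H^j$ norm is thus $O(\varepsilon h^{1/2-j})$ for integers $j\ge1$, and by interpolation for real $j\ge1$. At $j=\nu+d/2$, this is $O(\varepsilon h^{-\kappa})=O(c_0)$. So the norm of $b$ is at most $B$ for small $c_0,c_1$.

**The cost of searching.** For $v$ uniform on the unit sphere, $\Pr(v_1>1-u)=O(u^\zeta)$. Let $w=(|x|-\varrho)_+\le1$. Then $w^\zeta\le w^2\le\Phi(x)/\varrho^2$. For $h\le\varrho/2$ and every $x\in\Delta$, it follows that
$$\Pr_v\big(\langle v,x\rangle>\varrho-h\big)=O\big((w+h)^\zeta\big)\le C\big(h^\zeta+\Phi(x)\big).\tag{10}$$

Fix an algorithm. If $\mathbb E_0\sum_t\Phi(x_t)\ge L$, then by (9) its regret on the null instance is at least $c_2L/K$, and we are done.

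Otherwise, let $N_v$ count the rounds with $\langle v,x_t\rangle>\varrho-h$. By (10), some $v$ satisfies
$$\mathbb E_0N_v\le C(Th^\zeta+L)\le2CT^{2/(2+a)}.$$
The two instances differ only in these rounds, where their mean observations differ by at most $\varepsilon$. For small $c_0$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\tfrac12\varepsilon^2\mathbb E_0N_v\le Cc_0^2\le1/8.$$
For large $T$, Markov's inequality gives $\mathbb P_0(N_v>T/2)\le1/4$. Pinsker's inequality then gives $\mathbb P_v(N_v\le T/2)\ge1/2$.

Under $\mathbb P_v$, the function $b(x,0)-\Phi(x)$ attains its maximum $\varepsilon$ at $x=\varrho v$. It is nonpositive at every point played in a round not counted by $N_v$. By (9),
$$\mathbb E_vR(T)\ge\frac{c_2}{K}\cdot\frac{\varepsilon T}4=\frac{c_0c_2}{4K}L.\qquad∎$$

## E Proof of Theorem 6

All responses in this section depend only on the simplex coordinate $x_1\in[0,1]$. Let $C$ be a large absolute constant.

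**Few types.** If $K<C\log T$, use a single type and the construction of [18]. Let $r(x,y)=(1+y-x_1/2)/2$ and $h=T^{-1/3}$. The null response is $x_1/2$. Each alternative adds one of $\lfloor1/(2h)\rfloor$ disjoint tents $\frac14(h-|x_1-u|)_+$.

Under the null, some tent is visited at most $4hT$ times in expectation. The relative entropy to that alternative is at most $\frac12(h/4)^2\cdot4hT=1/8$. The last step of Appendix D gives regret $\Omega(hT)=\Omega(T^{2/3})$, which suffices.

**Construction for many types.** Assume $C\log T\le K\le T$, and draw types uniformly. Let
$$q=16+\lceil2\log_2T\rceil,\qquad N=\lceil(6T/K)^{1/3}\rceil+q,\qquad\varepsilon=\frac1{3qN}.$$
Given integers $Z_{j,\theta}\in[0,q]$ for $0\le j\le N$, define
$$b(x,\theta)=\varepsilon(2qj+Z_{j,\theta})\quad\text{when }x_1=j/N,$$
and interpolate linearly. These responses take values in $[0,1]$ and have slopes in $[1/3,1]$. Put
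$$r(y)=\frac12+\frac\varepsilon\pi\cos\frac{\pi y}\varepsilon,\qquad F(x)=\frac1K\sum_\theta\cos\frac{\pi b(x,\theta)}\varepsilon.$$

Under the null prior $\mathbb P_\emptyset$, all $Z_{j,\theta}$ are independent $\mathrm{Bin}(q,1/2)$ variables. Under $\mathbb P_j$, those at knot $j$ are conditioned to be even. Every type then gives the maximal reward at $x_1=j/N$, so
$$\mathbb E_jR(T)\ge\frac\varepsilon\pi\,\mathbb E_j\sum_t(1-F(x_t)).\tag{11}$$

**Behavior under the null.** At $x_1=(j+\lambda)/N$ with $\lambda\in[0,1]$, the binomial characteristic function gives
$$|\mathbb E_\emptyset F(x)|\le|\cos(\pi\lambda/2)\cos(\pi(1-\lambda)/2)|^q\le2^{-q}.$$
By Hoeffding's inequality, $\mathbb P_\emptyset(F(x)>3/8)\le e^{-K/32}$. The function $F$ is $(\pi/\varepsilon)$-Lipschitz in $x_1$. A union bound over $O(1/\varepsilon)$ grid points therefore gives $\max F\le1/2$ with probability at least $0.99$.

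Say that a strategy *visits* $j$ if $|Nx_1-j|<1$. Each strategy visits at most two knots, so some knot $j$ has at most $2T/N$ expected visits. Fix this $j$, let $H=9N^2$, and let $E$ be the event that:

- knot $j$ is visited at most $8T/N\le T/2$ times;
- no type occurs in more than $H$ of these visits;
- $F\le1/2$ at all strategies that do not visit $j$.

The first condition fails with probability at most $1/4$. Since $\theta_t$ is independent of $x_t$ and the past, the count of any one type among the first $\lfloor8T/N\rfloor$ visits is dominated by a binomial variable of mean at most $8T/(NK)\le H/6$. By the Chernoff bound, this count exceeds $H$ with probability at most $2^{-H}$. A union bound over types gives $\mathbb P_\emptyset(E)\ge0.7$.

**Change of measure.** Give each type a tape of independent $\mathcal N(\varepsilon Z_{j,\theta},1)$ variables. At a visit, the observation depends on $Z_{j,\theta}$ only through $\lambda\varepsilon Z_{j,\theta}+\xi_t$, where $\lambda=1-|Nx_1-j|$. Generate this term as $\lambda Y+\sqrt{1-\lambda^2}\,Y'$, where $Y$ is the next entry on that type's tape and $Y'$ is a fresh standard Gaussian.

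The event $E$ is then determined by the first $H$ entries of each tape, together with independent variables whose law is the same under both priors. For each tape, the sum of these entries divided by $\sqrt H$ is sufficient for $Z_{j,\theta}$. Its conditional law is $\mathcal N(Z_{j,\theta}/q,1)$.

Conditioning on even parity multiplies the binomial law by $1+(-1)^Z$. Since $\sum_z(-1)^z\binom qz z^i=0$ for $i<q$, the moments of $Z/q$ under the two priors agree below order $q$. All higher moments differ by at most one. We now use the Hermite expansion
$$e^{uy-u^2/2}=\sum_{i\ge0}\frac{u^i\mathrm{He}_i(y)}{i!},$$
in which the polynomials $\mathrm{He}_i$ are orthogonal with squared norm $i!$ under the standard Gaussian. By Cauchy–Schwarz, the total variation distance between the two Gaussian mixtures is at most
$$\frac12\Big(\sum_{i\ge q}\frac1{i!}\Big)^{1/2}\le\frac1{\sqrt{q!}}\le\frac{2^{-8}}T.$$
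Summing over the $K\le T$ tapes gives $\mathbb P_j(E)\ge0.6$. By (11),
$$\mathbb E_jR(T)\ge\frac\varepsilon\pi\cdot0.6\cdot\frac T4=\Omega\Big(\frac T{qN}\Big)=\Omega\Big(\frac{K^{1/3}T^{2/3}}{\log^2T}\Big).$$
Some instance in the support of the prior attains this bound.

**A continuum of types.** The bound $\Omega(T/(qN))$ used only the conditions $KN^3\ge6T$, $q\le N\le T$ and $C\log T\le K\le T$. Take $N=\lceil(6T)^{1/(p+3)}\rceil+q$, and place $K=(N+1)^p$ types on the grid of spacing $1/N$ in $[0,1]^p$. All three conditions hold for large $T$.

Responses of different grid types differ by at most $\varepsilon q\le1/N$. Their multilinear interpolation in $\theta$ is therefore $1$-Lipschitz in $\theta$, and it remains increasing and $1$-Lipschitz in $x_1$. Drawing types uniformly from the grid gives regret $\Omega(T^{(p+2)/(p+3)}/\log T)$. ∎
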